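# A THIRD (AND, FOR REGULAR AUTO-MODELS, LAST) ENGINE FOR EXACT CAUSAL INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A general-purpose engine for exact causal inference needs a class of densities that survives marginalization, multiplication and conditioning, and in which mechanisms can be reused. Two such classes are in common use: Gaussians, and finite tables, which reach continuous variables through disjoint leaves. We ask what else is possible when every output must be strictly positive and in closed form. A closed form is a finite sum of circuits times exponentials of circuits, of any size and with arbitrary univariate leaves. We exhibit a third class: discrete Gaussians on the integers whose precision matrix is a multiple of a rational matrix, multiplied by periodic tables. We then prove that the list is complete for regular auto-models. These are graphical models with arbitrary base densities in which each variable interacts through finitely many states, or through a single continuous or count statistic. Such a model lies in a closed-form engine if and only if each connected component with at least two variables is finite, Gaussian, or of the third kind. This excludes interacting Poisson variables, and even a binary treatment that shifts a Gaussian mean. For engines made of circuits alone we show, without the auto-model assumption, that tables over disjoint leaves are the only possibility.

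## 1 INTRODUCTION

An identified causal effect is a formula in the observational distribution, built from marginals, products and conditionals (Shpitser & Pearl, 2006). To evaluate such formulas exactly on any diagram, one wants a class of densities that these operations never leave. Finite tables and Gaussians are the two familiar examples. Richer classes, such as mixtures, tend to survive the first two operations and break at the third, because conditioning divides.

Our starting point is the work of Anonymous (2027), who extend the framework of Wang & Kwiatkowska (2023) toward a general-purpose causal engine based on probabilistic circuits. They make conditioning on a continuous variable exact by cutting its domain into finitely many intervals, with one leaf on each. The first limitation they report is that their interventional distributions are then piecewise in the treatment. This raises the question of what else an exact engine could be made of. Circuits grow when they are multiplied, so the question has to be asked for representations of unbounded size. The theory of fixed-dimensional conjugate families does not answer it.

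We study engines: sets of strictly positive conditional densities closed under the operations of identification and under reuse of a mechanism on fresh variables. We ask only that each member have some finite closed form.

First, we show that conditioning in closed form forces certain log-densities to have finite rank, whatever the leaves are. It follows that an engine made of circuits alone contains only tables over disjoint leaves (Proposition 6). Second, we give an engine that is neither finite nor Gaussian (Theorem 8). Its members are *theta potentials*, which are discrete Gaussians with commensurable precision entries, corrected by periodic tables. Third, and mainly, we prove that there is no fourth kind among regular auto-models (Theorem 10). This class includes the Ising, Potts, Gaussian, Poisson and exponential graphical models and their mixed versions. We assume nothing about base densities, tails or smoothness.

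## 2 PRELIMINARIES

**Notation.** Each variable has a domain with a σ-finite base measure $\mu$, and unlimited copies of it are available. Bold letters denote finite sets of variables and their values. A *kernel* $q(\mathbf y\mid\mathbf x)$ is a finite, strictly positive, measurable function that integrates to one over its *head* $\mathbf y$ for every $\mathbf x$. A *density* is a kernel with no conditioning variables. A function of two arguments has *finite rank* if it is a finite sum of products $f(x)f'(x')$. Equivalently, all its minors of some fixed size vanish.

**Definition 1 (Closed forms).** A *circuit function* is a finite sum of products of real measurable univariate functions, its *leaves*. A *closed form* is a finite sum $\sum_j f_je^{g_j}$ in which all $f_j$ and $g_j$ are circuit functions.

Every sum-product circuit with univariate leaves computes a circuit function, including circuits with negative weights. Closed forms also allow multivariate Gaussian leaves and mixtures of exponential-family graphical models.

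**Definition 2 (Engines).** An *engine* is a set of kernels closed under the following operations, all applied pointwise.

- MARG integrates out part of the head.
- COND maps $q(\mathbf y,\mathbf z\mid\mathbf x)$ to $q(\mathbf y\mid\mathbf z,\mathbf x)$.
- PROD forms $q(\mathbf y\mid\mathbf x)\,q'(\mathbf z\mid\mathbf w)$, with head $\mathbf Y\cup\mathbf Z$, when $\mathbf Z$ is disjoint from $\mathbf X\cup\mathbf Y$.
- INST fixes the value of a conditioning variable.
- COPY renames variables injectively to copies of themselves.

The engine is *closed-form* if all its kernels are closed forms.

COPY expresses modularity: a mechanism available in one place can be used in another. This is the sense in which our engines are general-purpose.

**Definition 3 (Regular auto-models).** An *auto-model* is a density

$$p(\mathbf v)=\prod_{i=1}^n h_i(v_i)\;\exp P\big(s_1(v_1),\dots,s_n(v_n)\big). \tag{1}$$

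Here each $h_i$ is positive and measurable, each *statistic* $s_i$ is real and measurable with range $\Gamma_i$, and $P$ is affine in every argument whose range is infinite. We require every point of $\Gamma_i$ to lie in the support of the law of $s_i$, which holds after discarding a null set. The model is *regular* if every statistic is of one of three kinds.

- *Finite:* $\Gamma_i$ is finite.
- *Continuous:* $\Gamma_i$ has an accumulation point in $\mathbb R$.
- *Count:* $\Gamma_i\subseteq\mathbb Z$ is infinite and, for some $k$, the sums of $k$ elements of $\Gamma_i$ contain an infinite arithmetic progression in each direction in which $\Gamma_i$ is unbounded.

The count condition holds for $\mathbb N$, $\mathbb Z$ and the perfect squares. The *base law* of $s_i$ is the image of $h_i\mu$ under $s_i$. Two variables *interact* if, for some value of the others, $P$ is not additive in their two statistics. *Components* are the connected components of this relation.

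### 2.1 RELATED WORK

**Closure of tractable models.** Vergari et al. (2021), Wang & Kwiatkowska (2023) and Anonymous (2027) give forms of determinism that suffice for reciprocals or conditionals of circuits. Mixtures of truncated exponentials (Moral et al., 2001), mixtures of polynomials (Shenoy & West, 2011) and PSD models (Rudi & Ciliberto, 2021) are closed under products and marginals. Propagation in conditional Gaussian models restricts the elimination order and matches moments (Lauritzen, 1992), and Boura & Peharz (2026) project messages onto splines. Generating functions give exact answers in Poisson models at fixed evidence (Winner & Sheldon, 2016), which does not require the conditional as a closed-form kernel.

**Exponential families and conjugacy.** Models of the form (1) go back to Besag (1974), whose name for the pairwise case we borrow; see also Yang et al. (2015). The closest earlier result is that of Sokoloski (2024), who characterizes when the prior and posterior of an exponential-family latent variable model lie in the same family. Runggaldier & Spizzichino (2001) give sufficient conditions for finite-dimensional filters. Both concern a fixed family and a fixed direction of inference. We allow the representation to grow, and we require closure in every direction.

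**Theta functions and units.** Theorem 8 rests on the classical quasi-periodicity of theta functions (Mumford, 1983), which Agostini & Améndola (2019) use to study discrete Gaussians. Lemma 4 combines the unit theorem of Rosenlicht (1961) with a standard argument from differential algebra. Bell & Smertnig (2021) prove an analogous link between pointwise invertibility and unambiguity for weighted automata.

## 3 WHAT CONDITIONING IN CLOSED FORM REQUIRES

A conditional contains the reciprocal of a marginal. Closed forms have closed-form reciprocals only in a very restricted way.

**Lemma 4 (Reciprocals).** *Let $Z(x,x')>0$. If $Z$ and $1/Z$ are closed forms in $(x,x')$, then $\log Z$ has finite rank. If both are circuit functions, the two domains have finite measurable partitions such that $Z$ has rank one on each product of parts.*

To apply the lemma inside an engine, take a density $q(\mathbf z,\mathbf w)$ and give $\mathbf W$ several children with the same mechanism. We call $q(\mathbf w)\prod_{j\le m}q(\mathbf z_j\mid\mathbf w)$ the *star with centre* $\mathbf W$, and write

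$$Z_m(\mathbf z_1,\dots,\mathbf z_m)=\int q(\mathbf w)\prod_{j=1}^m q(\mathbf z_j\mid\mathbf w)\,d\mu(\mathbf w).$$

**Proposition 5 (Stars).** *If $q$ lies in a closed-form engine, then for every division of the $m$ children into two groups, $\log Z_m$ has finite rank as a function of the two groups.*

The rank may grow with $m$. For circuits, two children already settle the matter.

**Proposition 6 (Circuit engines).** *If all kernels of an engine are circuit functions, then every density $p$ in it satisfies*

$$p(\mathbf v)=T\big(c_1(v_1),\dots,c_n(v_n)\big)\prod_i p(v_i)\quad\text{almost everywhere},$$

*for some finite-valued measurable maps $c_i$ and some table $T$.*

So if every variable may be conditioned on and mechanisms may be reused, no other choice of univariate leaves removes the piecewise behaviour reported by Anonymous (2027). The proofs for this section are in Appendix A.

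## 4 THETA POTENTIALS

Summing out one coordinate of a discrete Gaussian leaves a theta function of the others. When the entries of the precision matrix are commensurable, that function takes only finitely many values on the lattice, and a table can store them.

Call a nonempty set $\Gamma\subseteq\mathbb Z$ *periodic* if $\Gamma+N=\Gamma$ for some $N\ge1$. A function on a product of such sets is *periodic* if it depends only on the residues of its arguments modulo some $N$.

**Definition 7 (Theta potentials).** A *theta potential of scale* $\kappa>0$ is a function

$$F(\mathbf n)=\rho(\mathbf n)\exp\!\big(-\tfrac{\kappa}{2}\,\mathbf n^{\top}Q\,\mathbf n+\mathbf b^{\top}\mathbf n\big)$$

on a product of periodic sets, where $\rho$ is positive and periodic, $Q$ is symmetric and rational, and $\mathbf b$ is real.

**Theorem 8 (The theta engine).** *Theta potentials of a fixed scale are closed forms. They are closed under products, reciprocals, instantiation and convergent sums over variables. Those that are kernels for counting measure form a closed-form engine.*

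The ID algorithm uses no other operations, which gives the following.

**Corollary 9.** *If the observational distribution of a causal model is a theta potential, then every effect $p(\mathbf y\mid\mathrm{do}(\mathbf x))$ identified by ID is a theta potential in $(\mathbf x,\mathbf y)$.*

For example, take the backdoor model on $\mathbb Z^3$ with $p(z)\propto e^{-z^2}$, $p(x\mid z)\propto e^{-(x-z)^2}$ and $p(y\mid x,z)\propto e^{-(y-x-z)^2}$. Then

$$p(y\mid\mathrm{do}(x))\;\propto\;e^{-(y-x)^2/2}\sum_{z\in\mathbb Z}e^{-2\left(z-\frac{y-x}{2}\right)^2},$$

and the sum depends only on the parity of $y-x$. Every dose gives a different outcome distribution, which finitely many disjoint leaves cannot achieve. A continuous variable can enter this engine through the statistic $\lfloor v/\delta\rfloor$, with an arbitrary leaf on each interval. Theorem 8 is proved in Appendix C.

## 5 THERE IS NO FOURTH KIND OF REGULAR AUTO-MODEL

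**Theorem 10 (Trichotomy).** *A regular auto-model lies in a closed-form engine if and only if, in every component with at least two variables, the joint law of the statistics is of one of the following kinds:*

1. *it has finite support;*
2. *it is a nondegenerate Gaussian;*
3. *its mass function is a theta potential.*

The core of the theorem is the case of two variables.

**Theorem 11 (Pairs).** *Let $q(x,y)=h(x)h'(y)e^{\beta s(x)s'(y)}$ be a regular auto-model with $\beta\neq0$ and nonconstant statistics, lying in a closed-form engine. Then one of the following holds:*

1. *both statistics are finite;*
2. *both base laws have Lebesgue densities that are exponentials of quadratics;*
3. *both base laws are theta potentials of scale $|\beta|$.*

The proof has three stages. Stars show that certain log-Laplace transforms obey linear recurrences, and convex duality between the two variables then bounds their growth by a quadratic. For continuous statistics this forces a Gaussian. For counts, a collider built from posteriors shows that two different posteriors must be translates of each other, which is the functional equation of a theta function. Appendix B proves Theorem 11, and Appendix C derives Theorem 10.

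**Corollary 12.** *A regular auto-model lies in no closed-form engine if it contains either of the following:*

- *an interacting statistic with range $\mathbb N$ or $(0,\infty)$, as in Poisson, geometric and exponential graphical models;*
- *an interaction between statistics of different kinds, such as a binary treatment that shifts a Gaussian mean.*

The arithmetic condition in Definition 7 is also necessary. On $\mathbb Z^2$, the law proportional to $e^{-x^2-y^2+xy}$ lies in a closed-form engine. The law proportional to $e^{-x^2-y^2+\sqrt2\,xy}$ lies in none.

## 6 LIMITATIONS AND CONCLUSION

The results have four limits. First, the negative statements concern engines. A single estimand on a single model can have a closed form outside our three families, so query-specific constructions such as those of Anonymous (2027) are not ruled out. Second, Theorem 10 does not cover vector-valued statistics of infinite range, or discrete statistics outside the count condition, such as $2^v$ or $\sqrt v$ on $\mathbb N$. Third, kernels are strictly positive, and closed forms exclude quotients and logarithms of multivariate expressions. Fourth, we classify finiteness and not cost: the periods in the theta engine can multiply with each marginalization.

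Within this scope, the models that support general-purpose exact inference in closed form are finite, Gaussian or theta, and different kinds cannot interact. Extending the trichotomy to vector-valued statistics, and finding theta models whose periods stay small, are natural next steps.

## A RECIPROCALS AND STARS

We use two published results.

- **Cell decomposition** (van den Dries & Miller, 1994). Every set definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ is a finite union of analytic *cells*. These are definable analytic submanifolds, each analytically diffeomorphic to a connected open subset of some $\mathbb R^d$, $d\ge0$. Polynomials and $\exp$ are definable, as is the restriction to a bounded box of any analytic function on $\mathbb R^d$.
- **Units** (Rosenlicht, 1961). If $R$ and $R'$ are finitely generated $\mathbb C$-algebras without zero divisors, every unit of $R\otimes_{\mathbb C}R'$ has the form $r\otimes r'$.

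**Lemma 13.** *The common zero set of any family of definable analytic functions on a cell is a finite union of cells.*

*Proof.* Induct on the dimension. If all the functions vanish on the cell, we are done. Otherwise one of them has a nowhere dense zero set, which is a finite union of cells of lower dimension. Apply the induction hypothesis to each. □

### A.1 Proof of Lemma 4

**Reduction to cells.** Let the vectors $u(x)$ and $u'(x')$ list all the leaves. Then $Z=F(u,u')$ and $1/Z=G(u,u')$, where $F$ and $G$ are finite sums of polynomials times exponentials of polynomials. Let $S'$ be the set of $u'$ such that $FG(u,u')=1$ for all attained values $u$. Let $S$ be the set of $u$ such that $FG(u,u')=1$ for all $u'\in S'$. These sets contain the attained values, and by Lemma 13 they are finite unions of cells.

It suffices to show that on each product $M\times M'$ of these cells, $Fe^{-g}$ has rank one for some polynomial $g$, with $g=0$ when $F$ is a polynomial. Then $\log|F|-g$ is *additive* there, meaning a function of $u$ plus a function of $u'$. Pulling back the cells gives both claims.

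Let $K$ and $K'$ be the fraction fields of the complex-valued real-analytic functions on $M$ and $M'$. The ring $\mathcal B=K\otimes_{\mathbb C}K'$ embeds in the corresponding field for $M\times M'$, so it has no zero divisors. It contains the polynomials and the exponentials of additive analytic functions. A unit and its inverse involve finitely many elements of $K$ and $K'$, so every unit of $\mathcal B$ has the form $r\otimes r'$.

**A nonzero ideal closed under partial derivatives is all of $\mathcal B$.** Take a nonzero element $\sum_{i\le n}r_i\otimes r_i'$ of the ideal with $n$ minimal, and normalize $r_1=1$. Its derivatives along $M$ are shorter, so they vanish. The $r_i'$ are linearly independent, so all $r_i$ are constant. The element therefore lies in $K'$ and is a unit.

**Exponentials of polynomials with non-additive differences are linearly independent over $\mathcal B$.** Suppose $\sum_{j\le n}f_je^{g_j}=0$ is a shortest nontrivial relation, and divide so that $g_1=0$. The first coefficients of all relations among these exponentials form a nonzero ideal closed under derivatives. We may thus assume $f_1=1$.

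Differentiating gives a shorter relation, so $\partial f_j=-f_j\,\partial g_j$ for every $j\geq2$ and every partial derivative $\partial$. Pick $j\geq2$ with $f_j\ne0$. The ideal $f_j\mathcal B$ is closed under derivatives, so $f_j$ is a unit $r\otimes r'$. Since $f_je^{g_j}$ is constant, the mixed derivatives of $g_j$ vanish. Hence $g_j$ is additive, a contradiction.

**Conclusion.** Group the terms of $F$ and of $G$ by the class of their exponent modulo additive functions, discarding zero terms. The classes lie in a real vector space. Choose a linear functional that separates the finitely many classes that occur. In $FG$, the product of the two highest terms cannot cancel, and neither can the product of the two lowest. Since $FG=1$, each of $F$ and $G$ has a single term. So $F=fe^g$ with $f$ a unit of $\mathcal B$, and $Fe^{-g}$ has rank one. If $F$ is a polynomial, we can take $g=0$. □

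### A.2 Proofs of Propositions 5 and 6

The star, its marginal $Z_m$, and its posterior $q(\mathbf w\mid\mathbf z_1,\dots,\mathbf z_m)$ all lie in the engine. For any fixed $\mathbf w_0$,

$$\frac1{Z_m}=\frac{q(\mathbf w_0\mid\mathbf z_1,\dots,\mathbf z_m)}{q(\mathbf w_0)\prod_jq(\mathbf z_j\mid\mathbf w_0)} .$$

Regard each group of children as a single argument. The denominator is then a product of univariate functions, so $Z_m$ and $1/Z_m$ are both closed forms. Lemma 4 gives Proposition 5.

For Proposition 6, take $\mathbf Z=\{V_i\}$, let $\mathbf W$ be the other variables, and let $m=2$. Both $Z_2$ and $1/Z_2$ are circuit functions. Let $c_i$ index a common refinement of the two partitions from Lemma 4. If $c_i(z)=c_i(z')$, then $Z_2(z,z')^2=Z_2(z,z)Z_2(z',z')$. This is equality in the Cauchy–Schwarz inequality, so $p(z\mid\mathbf w)/p(z)=p(z'\mid\mathbf w)/p(z')$ for almost every $\mathbf w$.

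Thus $p(\mathbf v)/\prod_jp(v_j)$ is unchanged, almost everywhere, when $v_i$ is averaged over its part with respect to $p(v_i)$. Averaging for $i=1,\dots,n$ in turn leaves a function of $(c_1,\dots,c_n)$. □

## B PROOF OF THE PAIR THEOREM

### B.1 Two analytic lemmas

An *exponential polynomial* is a finite sum $\sum_jP_j(t)e^{\omega_jt}$ with polynomials $P_j$ and complex $\omega_j$. We use Landau's theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Ch. II, Thm. 5b). Consequently, a log-Laplace transform that agrees with an exponential polynomial on an interval agrees with it on all of $\mathbb R$. The first half of the next lemma is the classical argument for Levi-Civita's functional equation.

**Lemma 14.** *Let $\psi$ be the log-Laplace transform of a nonzero positive measure on $\mathbb R$, finite near $t_0$. Suppose $\psi(t_0+t+t')$ has finite rank for $t,t'$ in a set that accumulates at $0$. Then $\psi$ is an exponential polynomial on $\mathbb R$. If also $\psi(t)=O(1+t^2)$, the measure is a multiple of a Gaussian or of a point mass.*

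*Proof.* Apply the identity theorem to the minors, one argument at a time. The rank is then finite for all $t,t'$ near $0$. So the translates of $\psi$ locally span a finite-dimensional space, which contains all its derivatives. Hence $\psi$ solves a linear differential equation with constant coefficients and is an exponential polynomial.

For complex $z$ the Laplace transform equals $e^{\psi(z)}$, so $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)$. Under the growth bound, the Borel–Carathéodory inequality shows that $\psi$ is a polynomial of degree at most two. □

**Lemma 15.** *Let $f(n)$ be a convex sequence satisfying a nontrivial linear recurrence with constant coefficients. Then either $f(n)\ge cn^2$ for some $c>0$ and all large $n$, or $f$ is an affine function plus $o(1)$.*

*Proof.* For large $n$, the second difference $g(n)\ge0$ equals $\sum_jP_j(n)\theta_j^n$ with distinct $\theta_j\ne0$ and nonzero polynomials $P_j$. If all $|\theta_j|<1$, then $g$ decays exponentially, and summing twice gives the second alternative.

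Otherwise $g(n)=n^aR^n(T(n)+o(1))$ with $a\ge0$ and $R\ge1$, where $T$ is a nonzero combination of distinct unimodular exponentials. So $g\ge|T|-o(1)$. The sequence $T$ is bounded, and the averages of $|T|^2$ tend to a positive limit. Hence $\sum_{n\le N}g(n)\ge c'N$ for some $c'>0$ and all large $N$. Summing again gives the first alternative. □

### B.2 Setup and notation

Put $\xi=\beta s(x)$ and $\eta=s'(y)$, with ranges $\Gamma$ and $\Gamma'$. Their joint law is $e^{\xi\eta}\lambda(d\xi)\nu(d\eta)$, where $\lambda$ and $\nu$ are the images of $h\mu$ and $h'\mu$. Let $A$ and $B$ be the log-Laplace transforms of $\lambda$ and $\nu$. Since the marginals of $q$ are finite, $A$ is finite on $\Gamma'$ and $B$ is finite on $\Gamma$. Define

$$\nu_m=e^{(1-m)A}\nu,\qquad \psi_m(t)=\log\int e^{t\eta}\,d\nu_m,$$

$$\lambda_m=e^{(1-m)B}\lambda,\qquad \varphi_m(t)=\log\int e^{t\xi}\,d\lambda_m .$$

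The star with centre $Y$ has $Z_m=\prod_jh(x_j)\,e^{\psi_m(\xi_1+\dots+\xi_m)}$. Therefore:

**(R)** *The function $\psi_m(\xi_1+\dots+\xi_m)$ is finite on $\Gamma^m$, and has finite rank for every division of its arguments into two groups.*

The setup is symmetric under exchanging $\xi$ and $\eta$, and under negating both. We use these symmetries freely.

The measure $\nu_0$ is the law of $\eta$, and the convex function $B$ has an affine minorant. These two facts give, for $m\ge1$ and suitable constants $a_m,C_m$,

$$\psi_m(t)\le\sup_{\eta\in\Gamma'}\big(t\eta-mA(\eta)\big),\qquad\varphi_m(t)\le A(t+a_m)+C_m. \tag{2}$$

Fix $k\ge2$ large enough for the count condition of either statistic, and write $\Gamma_k$ and $\Gamma'_k$ for the $k$-fold sumsets. From now on $m\ge2k$.

**Lemma 16.** *If $\Gamma$ has an accumulation point, then $\psi_m$ satisfies the rank hypothesis of Lemma 14. If $\Gamma$ is unbounded above, then $\psi_m$ is finite and satisfies a nontrivial linear recurrence along some increasing arithmetic progression.*

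*Proof.* Let $\bar\xi$ be an accumulation point. Fix $m-2$ arguments at values that are not all equal, with sum $\sigma$. Then $t_0=2\bar\xi+\sigma$ is interior to $m\cdot\operatorname{conv}\Gamma$, where $\psi_m$ is finite. So (R) gives the first claim. In this case the second claim follows from Lemma 14.

Otherwise $\Gamma_k$ contains an increasing progression. Let two groups of $k$ arguments run over it, and fix the rest. By (R) the resulting Hankel matrix has finite rank, and a dependence among its columns is a recurrence. □

### B.3 Growth

**Lemma 17.** *If $\Gamma$ and $\Gamma'$ are both unbounded above, there is $c>0$, independent of $m$, such that $\limsup_{t\to+\infty}\psi_m(t)/t^2\le1/(4mc)$.*

*Proof.* Since $\Gamma'$ is unbounded above, $\varphi_{2k}$ satisfies a recurrence along an increasing progression. Since $\Gamma$ is unbounded above, $\varphi_{2k}(t)/t\to\infty$. By Lemma 15, $\varphi_{2k}$ grows at least quadratically along the progression. It is eventually increasing, so the same holds for all large $t$. The second bound in (2) gives $A(\eta)\ge c\eta^2$ for some $c>0$ and all $\eta\ge\eta_0$.

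Now use the first bound in (2). Values $\eta\ge\eta_0$ contribute at most $t^2/(4mc)$. Values $\eta<\eta_0$ contribute at most $O(t)$ as $t\to+\infty$, because $A$ has an affine minorant. □

**Lemma 18.** *In each direction, $\Gamma$ and $\Gamma'$ are both bounded or both unbounded.*

*Proof.* By symmetry, suppose that $\Gamma$ is unbounded above and that $\eta^*=\sup\Gamma'$ is finite.

*There is an atom at $\eta^*$.* As $t\to+\infty$, the function $\psi_m(t)-\eta^*t$ is $o(t)$ and decreases to $\log\nu_m\{\eta^*\}$. By Lemmas 15 and 16, it is affine plus $o(1)$ along a progression, of step $\delta$ say. The slope must be zero, so the limit is finite and $\nu_m\{\eta^*\}>0$.

*The form of $\psi_m$.* Write $\psi_m(t)=\eta^*t+\log\nu_m\{\eta^*\}+\log(1+L(t))$. Here $L$ is the Laplace transform of a positive measure on $(-\infty,0)$, and $L(t)\to0$. Choose $t_1$ in the progression with $L(t_1)<1$. Expanding the logarithm in convolution powers gives a finite signed measure $\zeta$ on $(0,1)$ with

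$$\log\big(1+L(t_1+\delta x)\big)=\int w^x\,\zeta(dw)\qquad(x\ge0).$$

The integer moments of $\zeta$ satisfy a recurrence, with characteristic polynomial $\chi\ne0$. So all moments of $\chi\zeta$ vanish, which means $\chi\zeta=0$. Hence $\zeta$ has finite support. By Landau's theorem, for all real $t$,

$$\psi_m(t)=\eta^*t+c_0+\sum_{j\ge1}c_je^{-\omega_jt},\qquad\omega_j>0. \tag{3}$$

The finite sum is nonzero because $\eta$ is nonconstant. Being convex, $\psi_m$ therefore grows exponentially as $t\to-\infty$, so $\Gamma'$ is unbounded below. Lemma 17 for $(-\xi,-\eta)$ then shows that $\Gamma$ is bounded below. The first step for $(-\eta,-\xi)$ shows that $\lambda$ has an atom at $\xi_*=\inf\Gamma$.

*Comparing $m$ with $m+1$.* Let $\mathbb E_t$ denote expectation under the probability measure proportional to $e^{t\eta}\nu_m$. Then

$$D(t):=\psi_{m+1}(t+\xi_*)-\psi_m(t)=\log\mathbb E_t\big[e^{\xi_*\eta-A(\eta)}\big].$$

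Since $\xi$ is nonconstant, the integrand is strictly less than $1/\lambda\{\xi_*\}$. It tends to this value as $\eta\to-\infty$. As $t\to-\infty$, the tilted measures escape to $-\infty$. So $D(t)$ tends to $-\log\lambda\{\xi_*\}$ while staying strictly below it.

But by (3), $D$ is a constant plus a finite combination of functions $e^{-\omega t}$ with $\omega>0$. Such a function has a finite limit at $-\infty$ only if it is constant. This is a contradiction. □

In a direction where $\Gamma'$ is bounded, $\psi_m$ grows at most linearly. Lemmas 17 and 18 and convexity therefore give

$$\psi_m(t)=O(1+t^2),\qquad\psi_m'(t)=O(1+|t|)\qquad\text{on }\mathbb R, \tag{4}$$

and the same bounds for $\varphi_m$.

### B.4 The Gaussian and finite cases

Suppose $\Gamma$ has an accumulation point. By Lemmas 14 and 16 and by (4), $\nu_m$ and $\nu_{m+1}$ are multiples of Gaussians, which are nondegenerate because $\eta$ is nonconstant. Their ratio is $e^A$, so $A$ is quadratic almost everywhere. The density of $\nu=e^{(m-1)A}\nu_m$ is thus the exponential of a quadratic. In particular $\Gamma'$ has an accumulation point, and the same argument applies to $\lambda$. This is case 2 of Theorem 11.

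If neither range has an accumulation point and one is finite, then both are finite by Lemma 18. This is case 1.

### B.5 The count case

In the remaining case $\xi\in\beta\mathbb Z$ and $\eta\in\mathbb Z$, and we may assume that both ranges are unbounded above. Let $u_0+\delta\mathbb N\subseteq\Gamma_k$ with $\delta>0$. Fix $m\ge2k$ with $m>\delta/(2c)$, where $c$ is the constant of Lemma 17, and write $\psi=\psi_m$.

**A collider in the engine.** Let $\pi$ be the posterior of $X$ given $2k$ copies of $Y$, instantiated at any values. By (4) for $\varphi_{2k}$, the log-Laplace transform of $\xi$ under $\pi$ is $O(1+t^2)$. The engine contains the density of the following network:

- $\mathbf W=(X_1,\dots,X_k)$ is drawn from $\pi^{\otimes k}$;
- $X_{k+1},\dots,X_m$ are drawn independently from $q(x)$;
- $Y_1,\dots,Y_k$ are drawn independently from the star posterior $q(y\mid x_1,\dots,x_m)$.

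Let $\mathbf Z$ collect the variables outside $\mathbf W$, and put

$$u=\xi_1+\dots+\xi_k,\qquad\sigma=\xi_{k+1}+\dots+\xi_m,\qquad\tau=\eta_1+\dots+\eta_k .$$

The star posterior equals $q(y)\exp\big((u+\sigma)\eta-mA(\eta)-\psi(u+\sigma)\big)$. So the kernel of $\mathbf Z$ given $\mathbf W$ has the form $C(\mathbf z)\exp f_{\sigma,\tau}(u)$, where

$$f_{\sigma,\tau}(u)=(u-u_0)\,\tau-k\,\psi(u+\sigma)+k\,\psi(u_0+\sigma),\qquad u\in\Gamma_k .$$

Fix one of these functions, $f_0$, and let $E$ be the span of all the differences $f_{\sigma,\tau}-f_0$. By (R), $E$ is finite-dimensional. Its members vanish at $u_0$ and, by (4), are $O(1+|u|)$.

**Lemma 19.** *A bounded subset of $E$ contains only finitely many of the functions $f_{\sigma,\tau}-f_0$.*

*Proof.* Suppose a bounded open box contains an infinite set $S_0$ of them. Let $S$ be the common zero set, in the box, of all analytic functions on $E$ that vanish on $S_0$. By Lemma 13, $S$ is a finite union of cells. It is infinite, so it contains a nonconstant analytic arc $\gamma$. Let $U$ be the span of the tangent vectors of $\gamma$, and let $r=\dim U\ge1$. Choose $r$ tangent vectors that form a basis. By the inverse function theorem, the sums of $r$ points of $\gamma$ cover a neighbourhood of some point $g$ in the coset $g+U$.

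For $f\in E$ define

$$\Psi(f)=\log\int e^{f(u)+2rf_0(u)}\,d\pi^{\otimes k}.$$

Convexity of $\psi$ bounds $f_0$ above by an affine function. By the choice of $\pi$, the function $\Psi$ is therefore analytic on $E$ and is $O(1+\|f\|^2)$.

Apply Proposition 5 to the star with centre $\mathbf W$ and $2r$ copies of $\mathbf Z$. It shows that

$$\Psi\big((f_1+\dots+f_r)+(f_{r+1}+\dots+f_{2r})\big)$$

has finite rank for $f_1,\dots,f_{2r}\in S_0$. The minors are analytic in each argument. Extending one argument at a time, the rank stays finite for $f_1,\dots,f_{2r}\in S$.

Take any nonzero $f\in U$. Then $\Psi(2g+(t+t')f)$ has finite rank for $t,t'$ near $0$. By Lemma 14, the law of $f(u)$ under a measure equivalent to $\pi^{\otimes k}$ is a Gaussian or a point mass. Since $u$ takes countably many values, each with positive mass, $f$ is constant. As $f(u_0)=0$, we get $f=0$, a contradiction. □

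**Two of the functions coincide.** Members of $E$ are determined by their values at finitely many points, say within distance $H$ of $u_0$. Let $\sigma$ run through an increasing progression of attainable values. The derivative $\psi'$ is increasing and $O(1+|t|)$, so the first $N$ of the increments

$$\psi'(u_0+\sigma+H)-\psi'(u_0+\sigma-H)$$

sum to $O(N)$. Infinitely many of them are therefore bounded by one constant.

Fix an increasing progression in $\Gamma'_k$ whose step is divisible by $k$. Since $\psi'(t)\to+\infty$, for each of these $\sigma$ we can choose $\tau$ in that progression within a bounded distance of $k\psi'(u_0+\sigma)$. By the mean value theorem, the resulting $f_{\sigma,\tau}$ are uniformly bounded for $|u-u_0|\le H$. By Lemma 19, two of them coincide, say $f_{\sigma,\tau}=f_{\sigma',\tau'}$ with $\sigma\ne\sigma'$. With the integer $\Delta=(\tau-\tau')/k$ and some $C>0$, this reads

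$$e^{\psi(u+\sigma)}=C\,e^{u\Delta}\,e^{\psi(u+\sigma')}\qquad\text{for all }u\in\Gamma_k. \tag{5}$$

**The two posteriors are translates.** By (4), the Laurent series

$$G(z)=\sum_{n\in\mathbb Z}\Big(\nu_m\{n\}\,e^{\sigma n}-C\,\nu_m\{n-\Delta\}\,e^{\sigma'(n-\Delta)}\Big)z^n$$

converges on $\mathbb C\setminus\{0\}$. By (5) it vanishes at $e^{u_0+\delta j}$ for all $j\in\mathbb N$.

Suppose $G\not\equiv0$, and let $J(t)$ be the mean of $\log|G|$ on the circle $|z|=e^t$. By Jensen's formula, $J$ is convex and its slope jumps by at least one at each $u_0+\delta j$. Hence $J(t)\ge t^2/(2\delta)-O(t)$. On the other hand, $|G|\le e^{\psi(t+\sigma)}+Ce^{t\Delta+\psi(t+\sigma')}$ on that circle. So Lemma 17 gives

$$\limsup_{t\to+\infty}\frac{J(t)}{t^2}\le\frac1{4mc}<\frac1{2\delta},$$

a contradiction. Thus all coefficients of $G$ vanish, and for some $C'>0$,

$$\nu_m\{n\}=C'\,e^{-(\sigma-\sigma')n}\,\nu_m\{n-\Delta\}\qquad(n\in\mathbb Z).$$

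Here $\Delta\ne0$, since $\sigma\neq\sigma'$ and $\eta$ is nonconstant. So $\Gamma'$ is periodic. Put $a=(\sigma-\sigma')/\Delta$, which lies in $\beta\mathbb Q$. A shift by $\Delta$ multiplies $\nu_m\{n\}e^{an^2/2}$ by a positive constant, so this function is an exponential times a periodic function. Hence $\nu_m$ is a theta potential of scale $|\beta|$.

The same holds for $m+1$, and therefore for $\nu\{n\}=\nu_m\{n\}^m/\nu_{m+1}\{n\}^{m-1}$ on $\Gamma'$. Exchanging the roles of $s$ and $s'$ gives the claim for the other base law. This is case 3, and Theorem 11 is proved. □

## C THE THETA ENGINE AND THE TRICHOTOMY

### C.1 Proof of Theorem 8

A periodic function is a finite sum of products of residue indicators, so theta potentials are closed forms. Closure under products, reciprocals and instantiation is immediate.

Let $F(\mathbf x,\mathbf y)$ be a theta potential whose sum over $\mathbf y$ converges for some $\mathbf x$. Let $N$ be a common period of $\rho$ and of the domains. The block $Q_{yy}$ is positive definite. Otherwise, being rational, it would have a nonzero integer vector $\mathbf d$ with $\mathbf d^\top Q_{yy}\mathbf d\le0$. Along $\mathbf y_0+N\mathbb Z\mathbf d$ the terms would then be exponentials of a convex function, and would not be summable.

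Put $R=Q_{yy}^{-1}Q_{yx}$, which is rational. Completing the square gives

$$\sum_{\mathbf y}F(\mathbf x,\mathbf y)=\tilde\rho(\mathbf x)\exp\!\Big(-\tfrac\kappa2\mathbf x^\top(Q_{xx}-R^\top Q_{yy}R)\mathbf x+(\mathbf b_x-R^\top\mathbf b_y)^\top\mathbf x\Big),$$

where

$$\tilde\rho(\mathbf x)=\sum_{\mathbf y}\rho(\mathbf x,\mathbf y)\exp\!\Big(-\tfrac\kappa2(\mathbf y+R\mathbf x)^\top Q_{yy}(\mathbf y+R\mathbf x)+\mathbf b_y^\top(\mathbf y+R\mathbf x)\Big).$$

This sum converges for every $\mathbf x$. Let $D$ be a common denominator of the entries of $R$. For any integer vector $\mathbf d$, the substitution $(\mathbf x,\mathbf y)\mapsto(\mathbf x+ND\mathbf d,\ \mathbf y-NDR\mathbf d)$ preserves each term. So $\tilde\rho$ has period $ND$, and the sum is a theta potential. The five operations of Definition 2 are compositions of the operations just treated and of renaming. □

### C.2 Proof of Theorem 10

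Mixed differences of $P$ between distinct components vanish. Hence $P=\sum_CP_C$ over the components $C$, and $p$ factorizes accordingly.

**Necessity.** Let $V_i$ and $V_j$ interact, and suppose $\Gamma_j$ is infinite. Fix the other variables at values that witness the interaction. The conditional density of $(V_i,V_j)$ lies in the engine. Its exponent is $\alpha(s_i)+\gamma(s_i)s_j$ with $\gamma$ nonconstant.

If $\Gamma_i$ were finite, Theorem 11 for the statistics $\gamma(s_i)$ and $s_j$ would make $\Gamma_j$ finite. So $\Gamma_i$ is infinite, $\alpha$ and $\gamma$ are affine, and $\gamma$ has slope $\beta\ne0$. The base laws of the pair differ from those of $p$ by exponentials of affine functions. By Theorem 11, the base laws of $s_i$ and $s_j$ in $p$ are both exponentials of quadratics, or both theta potentials of scale $|\beta|$.

By connectedness, a component $C$ with at least two variables is entirely finite, or has all its base laws of one of these two types. In the latter cases $P_C$ is a polynomial that is affine in each variable.

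Suppose $P_C$ has degree at least three. Its top homogeneous part is nonzero on $\{\pm1\}^C$ and has mean zero there, so it is positive on an open cone. Far out in a smaller cone it dominates all terms of degree at most two. That cone has infinite volume, and it contains infinitely many points of any product of periodic sets. The total mass would then be infinite. So $P_C$ has degree at most two.

In the first case, the law of the statistics has an integrable density that is the exponential of a quadratic, so it is a nondegenerate Gaussian. In the second, its mass function is $\rho(\mathbf n)\exp(-\frac12\mathbf n^\top\Lambda\mathbf n+\mathbf b^\top\mathbf n)$ with $\rho$ periodic. Summability gives $\Lambda_{ii}>0$. Theorem 11 gives $\Lambda_{ii},\Lambda_{jj}\in\Lambda_{ij}\mathbb Q$ whenever $\Lambda_{ij}\ne0$. By connectedness, $\Lambda$ is a positive multiple of a rational matrix, so the mass function is a theta potential.

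**Sufficiency.** We first write

$$p(\mathbf v)=\prod_ie_i(v_i)\prod_CF_C(\mathbf s_C),$$

where $s_i$ maps $e_i\mu$ to a reference measure, and $F_C$ is the density of the statistics of $C$. The reference measure is counting measure on $\Gamma_i$ in the finite and theta cases, and Lebesgue measure in the Gaussian case.

- For an isolated variable, replace $s_i$ by a constant and let $e_i$ be its density.
- In a finite or theta component, divide $h_i(v_i)$ by the mass that the base law gives to $s_i(v_i)$.
- In a Gaussian component with density $e^{g}$, the product of the base laws has density $e^{g-P_C}$. So the polynomial $g-P_C$ is a sum $\sum_ig_i(s_i)$, with constants chosen so that the $i$-th base law has density $e^{g_i}$. Take $e_i=h_ie^{-g_i(s_i)}$.

Let $\mathcal E$ consist of all kernels, over copies of the variables, of the form $\prod_{\text{head}}e_i\cdot\prod_CF_C'$. Here $F'_C$ is a function of the statistics of the copies of variables from $C$, of the same type as $F_C$: a positive table, the exponential of a quadratic, or a theta potential of the same scale. These kernels are closed forms, and $p$ is one of them.

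Each of the three types is closed under products, quotients, instantiation and renaming. Integrating out a head variable sums or integrates its statistic against the reference measure. Since a kernel is normalized, the precision matrices on its head are positive definite, so these sums and integrals converge everywhere. They preserve the type, by Gaussian integration and by Theorem 8. Hence $\mathcal E$ is a closed-form engine that contains $p$. □
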